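# Finite-Sample Lower Credible Limits for Kullback-Leibler Lack of Fit in Exponential Families, under Moment Conditions Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viele (2007) proposed to measure lack of fit by the posterior distribution of $\kappa$, the Kullback-Leibler information between the true distribution and a parametric family. For a regular exponential family with sufficient statistic $T$, we construct a prior, not depending on the sample size, whose lower credible limits for $\kappa$ are confidence limits at every sample size. The guarantee holds at all levels in a prescribed range. It covers every distribution under which the mean of $T$ lies in a prescribed compact subset of the open mean space and the fourth moment of $T$ is below a prescribed bound. For a fully specified null model it covers all distributions. No smoothness is assumed.

The same posterior is consistent whenever $\kappa$ is finite and the mean of $T$ lies in the mean space. It satisfies an efficient Bernstein-von Mises theorem at alternatives obtained by tilting a member of the family by a compactly supported function whose Hölder order exceeds half the dimension, provided $T$ is locally bounded. The tuning constants of the prior are shown to exist but are not evaluated.

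**Keywords:** Goodness of Fit, Kullback-Leibler Information, Credible Limits, Finite-Sample Coverage, Consistency

## 1 Introduction

A parametric model is rarely exact, so it is often more useful to measure its error than to test it. For a family $D_\Theta$ and a distribution $P$, let

$$\kappa(P)=\inf_\theta KL(P,D_\theta),\qquad KL(P,D)=\int\ln\frac{dP}{dD}\,dP .$$

Viele (2007) placed a nonparametric prior on $P$ and reported the posterior distribution of $\kappa$. He proved consistency for discrete data under summability conditions. He also emphasized that the posterior supplies interval estimates with no asymptotic approximation. Our goal in this paper is to determine whether such estimates can have their stated coverage, also with no asymptotic approximation.

In general only the lower end of an interval can have this property. An undetectable contamination can make $\kappa$ enormous, and Donoho (1988) showed that functionals of this kind admit nontrivial lower confidence limits but no nontrivial upper ones. The lower limit is the one needed to conclude that a model is inadequate. Even so, a posterior can easily get it wrong. Posterior draws contain noise, and the noise is counted as lack of fit, as in the example of Stein (1959). In the extreme case where the model is correct, a Dirichlet Process prior gives lower limits that never cover.

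We construct a proper prior $\Pi$ for which

$$P_0^n\Big\{\Pi\big(\kappa\le\kappa(P_0)\mid Y_1,\dots,Y_n\big)\le\alpha\Big\}\le\alpha \tag{1}$$

for every $n$ and every $\alpha$ in a prescribed range $[\alpha_0,1/2]$. If the null model is a single distribution, (1) holds for all $P_0$. If it is a regular exponential family, such as the Poisson or normal family, (1) holds for all $P_0$ satisfying prescribed moment bounds. Thus the posterior probability that the model fits to within a tolerance can be used as a p-value for that nonparametric hypothesis. At smooth, compactly supported perturbations of the model, the guarantee costs nothing to first order.

Earlier work gives coverage results of three kinds.

* Posterior quantiles match confidence limits exactly in special parametric problems (Casella and Berger 1987) and approximately in regular ones (Welch and Peers 1963). Müller and Norets (2016) and Duanmu, Roy and Smith (2020) prove existence of matching priors for a given experiment with a finite or compact parameter space. Those priors depend on the experiment, and so on $n$.
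* Bernstein-von Mises theorems for entropy and related functionals are given by Boucheron and Gassiat (2009), Castillo and Rousseau (2015) and Rosa (2026). They give approximate coverage at distributions satisfying tail or smoothness conditions.
* Coverage of adaptive credible sets is obtained asymptotically, after excluding certain true distributions (Szabó, van der Vaart and van Zanten 2015).

We know of no earlier prior that satisfies (1) over a nonparametric class and also estimates $\kappa$ consistently.

Several ingredients of the construction are standard. Exponential perturbations of a null model were used for Bayesian goodness of fit by Verdinelli and Wasserman (1998). Priors on finite nets weighted by description length go back to Barron and Cover (1991) and Ghosal, Ghosh and van der Vaart (2000). The main new step is to thin and weight the nets so that selection among them cannot inflate $\kappa$. The coverage problem then reduces to one normal approximation, whose error is offset by the slope of the prior.

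Section 2 describes the families and distances involved. Section 3 gives the prior, the theoretical results and examples. Section 4 considers other null models, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 Method

### 2.1 Null and Alternative Families

Let $\nu$ be a probability measure on a countably generated measurable space. All densities are taken with respect to $\nu$ and are identified with their distributions. We write $Pf=\int f\,dP$. The null family has densities

$$d_\theta=\exp\{\theta\cdot T-\psi(\theta)\},\qquad \theta\in\Theta\subset\mathbb R^m .$$

We assume the family is minimal and regular, so that $\Theta$ is the full natural parameter space and is open. The map $\psi'$ is then a diffeomorphism onto the *mean space* $\Omega$, the interior of the convex support of $T$ (Brown 1986, Theorem 3.6). Its inverse is written $\theta(\mu)$. We allow $m=0$, in which case the null model is the single distribution $\nu$ and all conditions on $T$ are void.

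Alternatives are formed from a bounded function $W$ by

$$p=\exp\{\theta\cdot T+\tau W-\psi_W(\theta,\tau)\},\qquad\theta\in\Theta,\ \tau\ge0. \tag{2}$$

We call $W$ a *direction* and the family (2) its *ray*. For fixed $\tau$ and $W$, this is again a regular exponential family with mean space $\Omega$. Its member with $pT=\mu$ is denoted $p_{\mu,\tau,W}$.

### 2.2 Distance Measures

If $PT=\mu\in\Omega$, then

$$KL(P,D_\theta)=\kappa(P)+KL(D_{\theta(\mu)},D_\theta). \tag{3}$$

If also $p=p_{\mu,\tau,W}$, direct calculation gives

$$\kappa(P)=\kappa(p)+\tau(PW-pW)+KL(P,p). \tag{4}$$

These are forms of the Pythagorean identity (Csiszár 1975). By (4), the best fitting point of a ray never overstates the lack of fit, however badly the ray is misspecified.

To compare directions, let $\|V\|$ be the $L^2(\nu)$ distance from $V$ to the affine functions of $T$. For $M\ge1$ put

$$\mathcal B_M=\{W:\ \|W\|=1,\ |W|\le M,\ W=0\text{ wherever }|T|>M\}.$$

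We assume that some $\mathcal B_M$ is nonempty. This only excludes saturated families.

### 2.3 Using the Posterior Distribution of κ

We observe $Y=(Y_1,\dots,Y_n)$, independent with distribution $P_0$. Write $\kappa_0=\kappa(P_0)$, $\mu_0=P_0T$ and $\theta_0=\theta(\mu_0)$. The posterior may be used in two ways.

1. One may report the lower credible limit $\underline\kappa_\alpha=\inf\{a:\Pi(\kappa\le a\mid Y)>\alpha\}$.
2. One may reject $H_0:\kappa\le a$ when $\Pi(\kappa\le a\mid Y)\le\alpha$.

Inequality (1) implies that the limit has coverage at least $1-\alpha$ and that the test has level $\alpha$.

## 3 Exponential Families

### 3.1 Method

Fix a bounded, positive, locally Lipschitz density $\pi$ on $\Theta$. The prior has four tuning constants: an integer $k_1$, a slowly increasing sequence $M_k\to\infty$, a rapidly increasing function $H\ge0$, and a small number $\omega>0$.

A *dictionary* is an increasing sequence of nonempty sets $\mathcal S_k\subset\mathcal B_{M_k}$, $k\ge k_1$, with $\ln|\mathcal S_k|\le2^k$. It is *dense* if every bounded $V$ with $\|V\|>0$ is the limit in $\nu$-probability of a uniformly bounded sequence of functions $\tau W$, with $\tau>0$ and $W\in\bigcup_k\mathcal S_k$.

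We thin the dictionary in stages. Let $\mathcal V_{k-1}$ be the set of directions admitted before stage $k$. Let $\rho_k(W)$ be the distance from $W$ to this set, with $\rho_{k_1}=2$. At stage $k$, examine the members of $\mathcal S_k$ in turn. Admit $W$ if its distance from every direction admitted so far is at least

$$\max\{\rho_k(W)/k,\ 2^{-k^2}\}.$$

A direction admitted at stage $k$ has *level* $k$. If $k>k_1$, its *parent* is a nearest member of $\mathcal V_{k-1}$.

The prior $\Pi$ is obtained by normalizing the following finite measure. On the null family it has density $\pi(\theta)$. On the ray of each admitted direction of level $k$ it has density

$$\omega\,e^{-L_k}\,\pi(\theta)\,g_k(\tau),\qquad L_k=2^{k+2\sqrt k},\qquad g_k(\tau)=\tau^{-1/2}\exp\{-2^{\sqrt k}\tau-H(\tau)\}. \tag{5}$$

### 3.2 Theoretical Results

The first lemma shows that a direction with a close competitor also has a close parent, and that thinning does not spoil approximation.

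**Lemma 3.1** *(a) Let $W\ne W'$ be admitted, with $W$ of level $k$ and $W'$ of level at most $k$. Then*

$$\|W-W'\|\ge\max\{\rho_k(W)/(k+1),\ 2^{-k^2}\}.$$

*(b) If the distance from $W_0$ to $\mathcal S_k$ is $O(2^{-\beta k})$, then so is its distance to $\mathcal V_k$.*

**Proof:** Part (a) is immediate if $W$ was admitted after $W'$. Otherwise both have level $k$, they are at least $2^{-k^2}$ apart, and $k\|W-W'\|\ge\rho_k(W')\ge\rho_k(W)-\|W-W'\|$.

For (b), let $a_k$ and $e_k$ be the two distances. The admission rule gives $e_k\le a_k+(a_k+e_{k-1})/k+2^{-k^2}$. The claim follows by induction once $2^\beta/k\le1/2$. ∎

Fix a compact set $K\subset\Omega$ and a number $A<\infty$, and let

$$\mathcal P=\{P:\ PT\in K,\ P|T|^4\le A\}.$$

When $m=0$ this is the class of all distributions.

**Theorem 3.2** *Let $0<\alpha_0<1/2$. The tuning constants can be chosen, depending only on the null family, $\pi$, $\mathcal P$ and $\alpha_0$, so that for every dictionary*

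$$P_0^n\{\Pi(\kappa\le\kappa_0\mid Y)\le\alpha\}\le\alpha\qquad\text{for all } n\ge1,\ \alpha\in[\alpha_0,1/2],\ P_0\in\mathcal P .$$

**Proof:** See Appendix.

The next two theorems concern the same prior. They do not require $P_0\in\mathcal P$.

**Theorem 3.3** *Suppose the dictionary is dense, $\kappa_0<\infty$ and $\mu_0\in\Omega$. Then $\Pi(|\kappa-\kappa_0|>\epsilon\mid Y)\to0$ in probability for every $\epsilon>0$.*

**Proof:** See Appendix.

**Theorem 3.4** *Suppose $P_0=p_{\mu_0,\tau_0,W_0}$, with $\tau_0>0$ and $W_0$ in some $\mathcal B_M$. Suppose the distance from $W_0$ to $\mathcal S_k$ is $O(2^{-\beta k})$ for some $\beta>0$.*

*(a) For every $\epsilon>0$, the posterior of $\kappa$ contracts to $\kappa_0$ at rate $n^{-1/2}+n^{\epsilon-2\beta/(1+2\beta)}$.*

*(b) Let $f_0=\ln(p_0/d_{\theta_0})$, $\sigma_0^2=\mathrm{Var}_{P_0}f_0$ and $\hat\kappa_n=n^{-1}\sum_if_0(Y_i)$. If $\beta>1/2$, then in probability*

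$$\sup_x\big|\Pi\big(\sqrt n(\kappa-\hat\kappa_n)/\sigma_0\le x\mid Y\big)-\Phi(x)\big|\to0 .$$

**Proof:** See Appendix.

The function $f_0-\kappa_0$ is the efficient influence function of $\kappa$. Under the conditions of (b),

$$\underline\kappa_\alpha=\hat\kappa_n-\Phi^{-1}(1-\alpha)\,\sigma_0/\sqrt n+o_P(n^{-1/2}).$$

The limit is therefore asymptotically efficient, and its coverage tends to exactly $1-\alpha$.

### 3.3 Examples

One dictionary can serve countably many purposes. To make it dense, enumerate the rational simple functions on a countable generating algebra, truncated to the sets $\{|T|\le M\}$ for integer $M$. Normalize those with $\|V\|>0$, and add them one at a time as $M_k$ permits.

Now suppose the sample space lies in $\mathbb R^q$ and $T$ is bounded on bounded sets. A Hölder ball of order $s$, with supports in a fixed cube, has uniform $\delta$-nets of log cardinality $O(\delta^{-q/s})$ (Kolmogorov and Tikhomirov 1961). Enumerate such classes with rational $s$, integer radius and cube size, and a positive rational lower bound on $\|V\|$. At stage $k$, take a net of log cardinality at most $2^{k-1}$ from each of the first $k$ classes whose normalized members lie in $\mathcal B_{M_k}$, and add its normalized members.

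The resulting dictionary satisfies the hypothesis of Theorem 3.4 for every compactly supported Hölder direction of order $s$ and every $\beta<s/q$. Efficiency thus holds for all $s>q/2$, without knowledge of $s$.

#### 3.3.1 The Poisson Family

Here $T(y)=y$. Theorem 3.2 covers all count distributions with mean in a given compact subset of $(0,\infty)$ and fourth moment below a given bound. Theorem 3.3 requires only a positive mean and $E[Y\ln(1+Y)]<\infty$. Theorem 3.4(b) covers every non-Poisson distribution obtained by tilting finitely many Poisson probabilities.

#### 3.3.2 The Normal Family

Here $T(y)=(y,y^2)$. Theorem 3.2 covers all distributions with variance above a given positive bound and eighth moment below a given bound, however rough their densities. Theorem 3.3 covers all five distributions simulated by Viele (2007), including the uniform, at which his intervals missed the true value. Theorem 3.4 covers smooth, compactly supported tilts of a normal density. It does not cover his four nonnormal examples.

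## 4 Possible extensions to other null families

Theorem 3.2 with $m=0$ gives a valid limit for any family of nondegenerate distributions. For each $\theta$, construct the prior with $\nu=D_\theta$, and compute the lower limit for $KL(P,D_\theta)$. The infimum of these limits exceeds $KL(P_0,D_\theta)$ with outer probability at most $\alpha$, for each $\theta$. Passing along a minimizing sequence shows that it covers $\kappa_0$ at level $1-\alpha$ for every $P_0$, with no moment conditions.

This includes regression models with a known covariate distribution. However, the limit comes from a class of posteriors, and we do not claim consistency or efficiency for it.

## 5 Discussion

Each feature of the prior answers a different threat to coverage. The mass on the null family is necessary, since without it the lower limit is positive when $\kappa_0=0$. The rays make misspecification conservative, by (4). Thinning and the weights $e^{-L_k}$ control the effect of selecting a direction. Finally, the slope of $g_k$ offsets the remaining error of the normal approximation.

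The results have clear limits. The constants produced by the proof are very conservative, so Theorem 3.2 establishes what is possible rather than supplying a default prior. The prior depends on $\alpha_0$ and, for composite families, on the moment bounds. We do not claim that the rate in Theorem 3.4(a) is optimal when $\beta\le1/2$. Whether one fixed prior can satisfy (1) for all distributions in the normal problem, while remaining consistent, is open.

## Appendix - Proofs of Theoretical Results

Write $P_n$ for the empirical distribution and $G_n=\sqrt n(P_n-P_0)$. Let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2d\nu$, so that $h^2\le KL$. We use the elementary bounds

$$|PV-P'V|\le h(P,P')\,(2PV^2+2P'V^2)^{1/2},\qquad PV^2\le2P'V^2+2h^2(P,P')\sup V^2. \tag{6}$$

On a ray, put $S=(T,W)$ and $\eta=(\theta,\tau)$. For $p=p_{\mu,\tau,W}$ define

$$f_p=\ln(p/d_{\theta(\mu)}),\qquad\sigma_p^2=\mathrm{Var}_pf_p,\qquad\gamma_p=\sqrt{2\kappa(p)},$$

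and, when $\tau>0$, $\phi_p=f_p/\sigma_p$. Choose increasing compact convex sets $K_M$ whose interiors exhaust $\Omega$, with $K$ in the interior of $K_1$. Let

$$\mathcal M_M=\{p_{\mu,\tau,W}:\ \mu\in K_M,\ 0\le\tau\le M,\ W\in\mathcal B_M\}.$$

In Lemmas 5.1–5.4, $b$ is a sufficiently large constant. It and all implied constants depend only on $M$, the null family, $\pi$, $\mathcal P$ and $\alpha_0$.

### Preliminary lemmas

**Lemma 5.1** *Let $p=p_{\mu,\tau,W}$ and $p'=p_{\mu',\tau',W'}$ belong to $\mathcal M_M$, and put $h=h(p,p')$.*

*(a) The parameter $\theta$ of $p$ lies in a compact convex set $\Theta_M\subset\Theta$. Within distance $1/b$ of $\Theta_M\times[0,M]$, the eigenvalues of $\psi_W''$ lie in $[1/b,b]$, and the first three derivatives of $\psi_W$ and $\gamma$ are bounded by $b$. At fixed $\mu$, $\partial\gamma/\partial\tau\ge1/b$. Here $\gamma$ is given the sign of $\tau$.*

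*(b) Both $\gamma_p$ and $\sigma_p$ lie in $[\tau/b,b\tau]$, and $\phi_p$ is an affine function of $S$ with coefficients bounded by $b$.*

*(c) We have $\|\tau W-\tau'W'\|\le bh$, $KL(p,p')\le bh^2$ and $|\sigma_p-\sigma_{p'}|\le bh$. If $\mu=\mu'$, then also $h\le b\|\tau W-\tau'W'\|$.*

*(d) Almost everywhere $\ln(p/p')=v\cdot T+V$, where $|v|\le bh$, $|V|\le b$ and $pV^2\le bh^2$.*

**Proof:** Since $|\psi_W-\psi|\le M^2$, the parameter of $p$ satisfies $\theta\cdot\mu-\psi(\theta)\ge-2M^2$. As $\mu$ ranges over $K_M$, these sets lie in a compact subset of $\Theta$.

Consider densities proportional to $e^{\theta\cdot T+U}$, with $\theta$ in a fixed compact subset of $\Theta$ and $|U|$ bounded by a fixed constant. Each lies between two fixed multiples of $d_\theta$, so their means lie in a compact subset of $\Omega$.

The $L^2$ norms of these densities are uniformly equivalent on the space of functions that are affine in $T$ on $\{|T|>M\}$. Indeed, the densities are uniformly comparable on $\{|T|\le M\}$. On the complement, the squared norms are quadratic forms on a finite-dimensional space. They are comparable to those under $d_\theta$, which are continuous in $\theta$ and have a common kernel. Variances are therefore uniformly equivalent as well.

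Minimality and $\|W\|=1$ now give the eigenvalue bounds. Derivatives of $\psi_W$ of any fixed order are bounded because $T$ has exponential moments. Let $I(\mu,\tau)=\partial_\tau(p_{\mu,\tau,W}W)$. This is the residual variance of $W$ after linear regression on $T$, so it is bounded above and below. At fixed $\mu$ we have $\partial_\tau\kappa=\tau I$, and hence

$$\gamma=\tau\Big(2\int_0^1xI(\mu,x\tau)\,dx\Big)^{1/2}.$$

This proves (a). The coefficients of $f_p$ are $O(\tau)$, and the coefficient of $W$ is $\tau$. This gives (b).

Next put $F=\ln(p'/p)$, $\chi(t)=\ln p(e^{tF})$ and $p_t\propto pe^{tF}$. Then $\chi(0)=\chi(1)=0$. On $[0,1]$ we have $\chi''(t)\asymp w^2$, where $w^2=\mathrm{Var}_\nu F$ is bounded. Hence

$$h^2=2(1-e^{\chi(1/2)})\asymp w^2,\qquad KL(p,p')=-\chi'(0)\asymp w^2 .$$

Also $w\ge\|F\|=\|\tau W-\tau'W'\|$. If $\mu=\mu'$, let $F_\perp$ be the residual of $F$ after $L^2(\nu)$ projection on the affine functions of $T$. Then

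$$w^2\asymp(p'-p)F=(p'-p)F_\perp=\int_0^1\mathrm{Cov}_{p_t}(F,F_\perp)\,dt=O(w\|F\|).$$

In general, (6) gives $|\mu-\mu'|=O(h)$ and $|\mathrm{Var}_p\phi_{p'}-1|=O(h)$. The first bound implies $\mathrm{Var}_p(f_p-f_{p'})=O(h^2)$, and the bound on $|\sigma_p-\sigma_{p'}|$ follows. This proves (c).

Finally, $pF^2=O(h^2)$. Among affine functions of $T$ that equal $F$ almost everywhere on $\{|T|>M\}$, the one with the smallest coefficient vector therefore has coefficients $O(h)$. Subtracting its linear part proves (d). ∎

Define the profile log likelihood $\ell_W(\tau)=P_n\ln p_{P_nT,\tau,W}$. Let $\hat\theta_\tau$ be the parameter of this density, and let $\Sigma_\tau$ be the covariance of $T$ under it. The value $\ell_0=\ell_W(0)$ does not depend on $W$.

**Lemma 5.2** *Let $P_nT\in K_M$, $W\in\mathcal B_M$ and $0\le\tau\le M$.*

*(a) We have $|\ell_W'|\le b$, $-\ell_W''\in[1/b,b]$ and $\ell_W(\tau)-\ell_0=\kappa(p_{P_nT,\tau,W})+\tau\ell'_W(\tau)$.*

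*(b) The likelihood integrated against $\pi(\theta)$ is within a factor $b$ of $n^{-m/2}e^{n\ell_W(\tau)}$.*

*(c) The posterior of $\theta$ given $(\tau,W)$ is within $b/\sqrt n$ of $N(\hat\theta_\tau,\Sigma_\tau^{-1}/n)$ in total variation.*

*(d) Suppose $\tau$ has a decreasing prior density on $[0,c]$, where $c\le M$, and $\hat\tau$ maximizes $\ell_W$ on $[0,c]$. Then the posterior probability of $\tau>\hat\tau+x/\sqrt n$ is at most $be^{-x^2/b}$ for $x\ge0$.*

**Proof:** We have $\ell_W'(\tau)=P_nW-p_{P_nT,\tau,W}W$ and $\ell_W''=-I$, which give (a).

Parts (b) and (c) are Laplace's method. In the variable $\xi=\sqrt n(\theta-\hat\theta_\tau)$, the log integrand differs from its Gaussian approximation by $O((|\xi|+|\xi|^3)/\sqrt n)$ on a fixed neighbourhood of $\hat\theta_\tau$. The likelihood has a Gaussian upper bound on that neighbourhood. By concavity, the complement contributes an exponentially small amount. All bounds are uniform by Lemma 5.1(a).

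For (d), put $y=\hat\tau+n^{-1/2}$, and assume $y<c$ and $x\ge1$, since otherwise there is nothing to prove. By (a) and (b), the posterior density on $[\hat\tau,y]$ is at least a constant times its value at $y$. Beyond $y$, it is at most a constant times that value times a Gaussian factor in $\sqrt n(\tau-y)$. ∎

The next lemma measures the gain from a decreasing prior. Write $\phi_p[u]$ for the linear part of $\phi_p$ applied to $u\in\mathbb R^{m+1}$.

**Lemma 5.3** *Let $p=p_{\mu,t,W}$ with $\mu\in K$, $W\in\mathcal B_M$ and $0<t\le M-1$. Put $r=\min(t,1)/2$. Suppose $\sqrt n\,r\ge b(1+|u|)$ and $0\le a\le\sqrt n$. Consider the likelihood $\exp n\{\eta\cdot s-\psi_W(\eta)\}$ with $s=pS+u/\sqrt n$. Let $\Pi^*$ be the resulting posterior for the prior $\pi(\theta)e^{-a\tau}$ on $\Theta\times[t-r,t+r]$.*

*Let $\tau\ge0$ be any random variable that is stochastically smaller than $\tau$ is under $\Pi^*$, and let $\theta$ given $\tau$ have its conditional posterior. Then, for every $x$,*

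$$\Pr\Big\{\frac{\gamma_p}{\sigma_p}\sqrt n(\gamma-\gamma_p)\le x\Big\}\ge\Phi\Big(x-\phi_p[u]-\frac{b|u|^2}{\sqrt n}+\frac{a}{b\sqrt n}\Big)-\frac b{\sqrt n}-\frac b{nr^2}.$$

**Proof:** By Lemma 5.2(c), at a cost $O(n^{-1/2})$ in probability we may write $\theta=\hat\theta_\tau+(n\Sigma_\tau)^{-1/2}\xi$, with $\xi$ standard normal and independent of $\tau$. By Lemma 5.1(a), the function

$$\tau\mapsto\gamma\big(\hat\theta_\tau+(n\Sigma_\tau)^{-1/2}\xi,\ \tau\big)$$

is increasing on $[0,M]$ when $|\xi|/\sqrt n$ is below a small constant. Stochastic ordering therefore reduces the problem to $\eta\sim\Pi^*$, at a further cost $O(n^{-1/2})$.

The factor $e^{-a\tau}$ has the same effect as lowering the last coordinate of $s$ by $a/n$. Let $\tilde\eta$ maximize the likelihood so modified. It is within $O((1+|u|)/\sqrt n)$ of the parameter of $p$, so its last coordinate is within $r/2$ of $t$. By Laplace's method, $\Pi^*$ is within $O(n^{-1/2}+1/(nr^2))$ in total variation of the law of $\tilde\eta+(n\psi_W''(\tilde\eta))^{-1/2}\zeta$, with $\zeta$ standard normal. The second error term accounts for the truncation of $\tau$.

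As a function of the mean of $S$, the gradient of $\kappa$ at $p$ is the coefficient vector of $f_p$, whose last entry is $t$. Taylor's formula and Lemma 5.1(a) give, outside an event of probability $O(n^{-1/2})$,

$$\frac{\gamma_p}{\sigma_p}\sqrt n(\gamma-\gamma_p)=\zeta_1+\phi_p[u]-\frac{at}{\sigma_p\sqrt n}+O\Big(\frac{1+|u|^2+|\zeta|^2}{\sqrt n}\Big).$$

Here $\zeta_1$ is a standard normal linear form in $\zeta$, and $t/\sigma_p$ is bounded below. Finally, $\Pr(\zeta_1+\epsilon|\zeta|^2\le x)\ge\Phi(x)-O(\epsilon)$ uniformly in $x$. This follows by conditioning on the component of $\zeta$ orthogonal to $\zeta_1$ and solving the quadratic inequality. ∎

Put $z_0=\Phi^{-1}(1-\alpha_0)$.

**Lemma 5.4** *Let $P_0\in\mathcal P$ have a density, and let $p\in\mathcal M_M$ have $\tau>0$. For $0\le x\le z_0+1$ and $\epsilon>0$,*

$$P_0^n\{G_n\phi_p+\epsilon|G_nS|^2>x+b\,h(P_0,p)\}\le1-\Phi(x)+b(\epsilon+n^{-1/2}).$$

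**Proof:** Put $h=h(P_0,p)$ and $s^2=\mathrm{Var}_{P_0}\phi_p$. By (6) and the fourth moment bound, $|s-1|\le b_1h$ for a constant $b_1$. If $b_1h>1/2$, then $bh\ge b/(2b_1)$. For large $b$ the claim then follows from Chebyshev's and Markov's inequalities.

Otherwise $s\ge1/2$ and $x+bh\ge sx$. We use Theorem 2.1 of Chen and Shao (2007). It states that if $Z=\sum_i\xi_i$, where the $\xi_i=\xi_i(Y_i)$ are centered with total variance one, if $X$ is a function of the sample, and if $X_i$ does not depend on $Y_i$, then

$$\sup_x|\Pr(Z+X\le x)-\Phi(x)|\le6.1\sum_iE|\xi_i|^3+E|ZX|+\sum_iE|\xi_i(X-X_i)|.$$

Take $Z=G_n\phi_p/s$ and $X=\epsilon|G_nS|^2/s$. Obtain $X_i$ by deleting the $i$th summand of $G_nS$. Since $S$ has bounded fourth moments, the first term is $O(n^{-1/2})$ and the other two are $O(\epsilon)$. ∎

### Choice of the tuning constants

The four lemmas remain true when $b$ is increased. Choose an increasing function $C(M)\ge\max(M,b_0)$ that can serve as $b$ in all of them. The large constant $b_0$ is fixed in the proof below. Then make the following choices.

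* Choose $k_1$ and $M_k\uparrow\infty$ so that $\mathcal B_{M_{k_1}}$ is nonempty and $C(M_k)\le\ln k$ for $k\ge k_1$.
* For all sufficiently large $n$, choose $c_n\ge1$ with $c_n\uparrow\infty$ and $C(c_n+2)\le\ln\ln\ln n$.
* Choose a differentiable $H\ge0$ with $H'(\tau)\ge2^{C(\tau+2)}$, and with $H(\tau)\ge2n^2\tau^2$ whenever $\tau\ge c_n$.

The last choice is possible because only finitely many $c_n$ lie below any given $\tau$. In particular, $H$ does not depend on $n$.

On a ray of level $k$, the likelihood ratio of (2) to $d_\theta$ is at most $e^{2n\tau M_k}\le e^{n^2\tau^2+k^2}$. Hence, whatever the data, the posterior odds against the null family are at most

$$\omega\sum_ke^{2^k+k^2-L_k}\int_0^\infty\tau^{-1/2}e^{n^2\tau^2-H(\tau)}d\tau<\infty. \tag{7}$$

We prove Theorem 3.2 for all $n\ge n_0$ and all $\omega\le1$, with $n_0$ independent of $\omega$. We then choose $\omega$ so that (7) is below $1$ for $n<n_0$. For those $n$ the null family has posterior probability above $1/2$, so the theorem holds for them too.

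The same bound shows that $\{\tau>c_n\}$ has posterior probability $O(e^{-n^2})$. We discard this set in all three proofs.

### Proof of Theorem 3.2

There is nothing to prove if $\kappa_0=\infty$. Fix $P_0\in\mathcal P$ with $\kappa_0<\infty$, and fix $n\ge n_0$. Put

$$N=\max\{n\min(\kappa_0,1),\ \sqrt{\ln n}\},\qquad k_0=\lceil\log_2\ln N\rceil,\qquad Q_j=2^{j+\sqrt j}.$$

For large $n_0$ we have $k_0\ge\max\{k_1,C(c_n+2)\}$.

When one or two directions are under discussion, $j$ denotes the largest of $k_0$ and their levels. The lemmas apply to them with $M=\max(M_j,c_n+2)$ and $b\le j$. We write $x\lesssim y$ if $x\le j^cy$ for an absolute constant $c$. We write $o(y)$ for a quantity whose ratio to $y$ can be made uniformly small by taking first $b_0$ and then $n_0$ large. We repeatedly use the fact that $2^{\sqrt j}$ outgrows every power of $j$.

**Step 1. Classification of rays.** Let $\tau_W$ minimize $KL(P_0,p_{\mu_0,\tau,W})$ over $[0,c_n+1]$. Call the minimizing density $p_W$, and use the subscript $W$ for quantities evaluated there. Put $\Gamma_W=nKL(P_0,p_W)$. By (4),

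$$n\kappa_0\ge n\kappa(p_W)+\Gamma_W,\qquad\text{with equality if }\tau_W<c_n+1. \tag{8}$$

An admitted direction of level $k$ is called

* *short* if $n\tau_W^2\le Q_j$;
* *redundant* if it is not short, $k>k_0$, $\Gamma_W\le Q_k$ and $n\tau_W^2\rho_k(W)^2\le Q_k$;
* *live* otherwise.

This classification does not depend on the data. Only finitely many directions are not short. If there are live directions, let $W_*$ be one with the smallest $\Gamma_W$, and use the subscript $*$ for it.

We claim that, with $j$ referring to the pair $W,W_*$,

$$\Gamma_W\gtrsim Q_j\qquad\text{for every live }W\ne W_*. \tag{9}$$

Name the pair $U,U'$, where $U$ has the larger level $k$. Both have norm one, so Lemma 5.1(c) gives

$$n\tau_U^2\|U-U'\|^2\le4n\|\tau_UU-\tau_{U'}U'\|^2\lesssim\Gamma_U+\Gamma_{U'}\le2\Gamma_W .$$

If $k>k_0$, then (9) follows from Lemma 3.1(a), because $U$ is not redundant.

If $k\le k_0$, we have $N\lesssim\Gamma_U+n\tau_U^2$ whenever $n\kappa_0\ge\sqrt{\ln n}$. This follows from equality in (8), or from $N\le n$ when $\tau_U=c_n+1$. Hence $\Gamma_W\gtrsim4^{-k_0^2}N$, which exceeds $Q_{k_0}$ because $N>\exp(2^{k_0-1})$. This proves (9) when $n\kappa_0\ge\sqrt{\ln n}$, the only case in which it is used.

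**Step 2. An event of high probability.** Put $u_W=G_n(T,W)$. There is an event $E$, of probability $1-O(1/N)$, on which the following bounds hold. First,

$$|G_nT|^2\le k_02^{k_0},\qquad|u_W|^2\lesssim2^j\quad\text{for every admitted }W. \tag{10}$$

Second, for every $W$ that is not short,

$$\sqrt n\,|G_n\ln(p_W/p')|\lesssim2^{j/2}\{nh^2(p_W,p')+\Gamma_W\}^{1/2}+2^j. \tag{11}$$

Here $p'$ is either $p_*$ or $p_{\mu_0,\tau_W,W'}$, with $W'$ the parent of $W$, whenever these exist.

The bound on $G_nT$ follows from the inequality of Fuk and Nagaev (1971). Under our moment condition it gives

$$\Pr(|G_nT|>x)\le2me^{-x^2/A'}+A'/(nx^4),$$

with $A'$ depending only on $A$ and $m$. For $G_nW$ use Hoeffding's inequality. For (11), use the decomposition in Lemma 5.1(d) and apply Bernstein's inequality to $V$, bounding $P_0V^2$ by (6). Each of these last bounds can be given failure probability $2\exp(-3\cdot2^j)$. There are at most $\exp(2^j)$ directions of level at most $j$, so the total is $O(\exp(-2^{k_0}))=O(1/N)$.

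We work on $E$ from now on. In particular $P_nT\in K_1$. Let $\hat\tau_W$ maximize $\ell_W$ on $[0,c_n]$, with maximum $\hat\ell_W$. The density $p_W$ maximizes $P_0\ln p$ over $\Theta\times[0,c_n+1]$. Strong concavity and (10) therefore give

$$\sqrt n(\hat\tau_W-\tau_W)\lesssim2^{j/2},\qquad n(\hat\ell_W-P_n\ln p_W)\lesssim2^j. \tag{12}$$

We have $\ell_0\ge P_n\ln d_{\theta_0}$. Also $P_0f_W\lesssim\tau_W^2$, since either $P_0f_W=\kappa(p_W)$ or $\tau_W\ge1$. It follows that

$$n(\hat\ell_W-\ell_0)\lesssim n\tau_W^2+2^j .$$

By Lemma 5.2(a,b) and $g_k(\tau)\le\tau^{-1/2}$, the posterior odds of the ray against the null family are at most

$$n^{-1/4}\exp\{-L_k+j^c(n\tau_W^2+2^j)\}. \tag{13}$$

Suppose first that $n\kappa_0<\sqrt{\ln n}$. Then $n\tau_W^2\lesssim\sqrt{\ln n}$ for every $W$, by (8). The sum of (13) over all directions is $n^{-1/4+o(1)}$, as one sees by separating the levels with $2^k\le\sqrt{\ln n}$ from the rest. The null family thus has posterior probability above $1/2$ on $E$. Since $\Pr(E^c)\le\alpha_0$, this case is finished. We now assume $n\kappa_0\ge\sqrt{\ln n}$, so that $N=n\min(\kappa_0,1)$.

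**Step 3. Short rays.** Call a part of the parameter space *safe* if the posterior probability of $\kappa\le\kappa_0$, conditional on that part, is at least $3/4$. The null family is safe.

By (13), the short rays with $k>k_0$ have total posterior probability $O(1/N)$.

Consider a short ray with $k\le k_0$. By (12), Lemma 5.2(c,d) and Lemma 5.1, we have $n\kappa\lesssim Q_{k_0}$ with conditional probability at least $3/4$. This bound is below $N\le n\kappa_0$, so the ray is safe.

**Step 4. Redundant rays.** Split a redundant ray at $t=\tau_W-\frac12\sqrt{Q_k/n}$. Note that $t\ge n^{-1/2}$.

Given any $\tau<t$, Lemma 5.2(c) and (10) show that, with conditional probability at least $3/4$,

$$\sqrt n\,\{\gamma-\gamma(p_{\mu_0,\tau,W})\}\lesssim2^{k/2}.$$

On the other hand, $\sqrt n\{\gamma_W-\gamma(p_{\mu_0,\tau,W})\}\gtrsim\sqrt{Q_k}$ by Lemma 5.1(a). By (8), the part $\tau<t$ is safe.

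We show that the remaining part is dominated by the parent $W'$. Put $p'=p_{\mu_0,\tau_W,W'}$ and $F=\ln(p_W/p')$. Redundancy and Lemma 5.1(c) give $nh^2(p_W,p')\lesssim Q_k$. Hence, by Lemma 5.1(c,d), (6) and (11),

$$nP_nF=nKL(p_W,p')+n(P_0-p_W)F+\sqrt n\,G_nF\lesssim Q_k .$$

In the middle term the part $v\cdot T$ drops out, since $P_0T=p_WT$.

Also $|(P_n-p')W'|\lesssim\sqrt{Q_k/n}$, by (6) and (10). Expand the log likelihood of the parent ray in $\tau$ about $p'$, keeping $\theta$ fixed. Together with (12), this gives

$$n\{\hat\ell_W-\ell_{W'}(\tau)\}\lesssim Q_k\qquad\text{for }t-n^{-1/2}\le\tau\le t .$$

By Lemma 5.2(a,b), the unnormalized posterior mass of the part $\tau\ge t$ of the ray of $W$ is

$$\lesssim\omega e^{-L_k}g_k(t)\,n^{-(m+1)/2}e^{n\hat\ell_W}.$$

Since $g_k(\tau)$ decreases in both $k$ and $\tau$, the mass of the parent ray over $[t-n^{-1/2},t]$ is

$$\gtrsim\omega e^{-L_{k-1}}g_k(t)\,n^{-(m+1)/2}\exp(n\hat\ell_W-k^cQ_k).$$

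Now $L_k-L_{k-1}\ge L_k/2$, so the ratio is at most $e^{-L_k/3}$. Summing over all redundant directions, these upper parts have posterior probability $O(1/N)$.

If no direction is live, the proof is complete, since on $E$ all but $O(1/N)$ of the posterior lies on safe parts.

**Step 5. A single live ray.** For a live $W$ of level $k$ we use a local constant in place of $j$. Put

$$b=b_W=C(\max\{M_k,\tau_W+1\}),\qquad a=2^{\sqrt b}+\frac1{3\tau_W},\qquad\delta_W=\frac a{b\sqrt n},$$

and $r=\min(\tau_W,1)/2$. Then $b_0\le b\le j$ and $Q_j\lesssim nr^2\le n$. Also $N\ge nr^2/b^2$, by (8). Consequently $a\le\sqrt n$, $\delta_W=o(1)$, and

$$\frac{b^6}{\sqrt n}+\frac b{nr^2}+\frac1N=o(\delta_W). \tag{14}$$

We apply Lemma 5.3 with $p=p_W$ and $u=u_W$. Its condition on $u$ follows from (10). There are two cases for the stochastic ordering.

* Suppose $\tau_W<c_n+1$. Then $s=P_nS$. By (12) and Lemma 5.2(d), conditioning on $\tau\le\tau_W+r$ changes probabilities by at most $1/(nr^2)$. On $[\tau_W-r,\tau_W+r]$ we have $-(\ln g_k)'\ge a$, by the choice of $M_k$ and $H$. So the density ratio to $\Pi^*$ is nonincreasing there, and all remaining mass lies to the left.
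* Suppose $\tau_W=c_n+1$. Then $\tau\le c_n<\tau_W-r$. The conditional posterior of $\theta$ depends only on the first $m$ coordinates of $s$, which equal $P_nT$.

In both cases,

$$\Pi(\kappa\le\kappa_0\mid Y,W,\tau\le c_n)\ge\Phi(\delta_W-Z_W)-o(\delta_W), \tag{15}$$

where

$$Z_W=G_n\phi_W+\frac{b_W|u_W|^2}{\sqrt n}-\Delta_W,\qquad\Delta_W=\frac{\gamma_W}{\sigma_W}\sqrt n\,(\sqrt{2\kappa_0}-\gamma_W).$$

By (8) and Lemma 5.1(b),

$$\Delta_W\ge\frac{\Gamma_W}{b_W^3(\sqrt n\,\tau_W+\sqrt{\Gamma_W})}. \tag{16}$$

**Step 6. One statistic controls all live rays.** Put $z=\Phi^{-1}(1-\alpha)$, $c_0=\Phi'(z_0+1)$ and $h_*=h(P_0,p_*)$. Let $E_*$ be the event

$$G_n\phi_*+b_*|u_*|^2/\sqrt n\le z+\delta_*/4+b_*h_* .$$

By Lemma 5.4 and (14),

$$\Pr(E_*^c)\le\alpha-c_0\delta_*/4+o(\delta_*). \tag{17}$$

Since $\Gamma_*\ge nh_*^2$, inequality (16) gives

$$\Delta_*\ge\frac{\sqrt n\,h_*^2}{2b_*^4}\ge b_*h_*-\frac{b_*^6}{2\sqrt n}.$$

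Hence $Z_*\le z+\delta_*/2$ on $E_*$.

Now let $W\ne W_*$ be live, and put

$$\lambda=\frac{\sqrt{\Gamma_W}}{\sqrt n\,\tau_W+\sqrt{\Gamma_W}} .$$

By (9) and (16),

$$\Delta_W\gtrsim\lambda\sqrt{Q_j}. \tag{18}$$

We show that each of the four quantities

$$|G_n(\phi_W-\phi_*)|,\qquad b_W|u_W|^2/\sqrt n,\qquad b_*h_*,\qquad\delta_* \tag{19}$$

is $\lesssim\lambda2^{j/2}$, and therefore $o(\Delta_W)$.

For the first, (10) gives the bound $\lesssim2^{j/2}$. We also have $nh^2(p_W,p_*)\le4\Gamma_W$ and

$$\phi_W-\phi_*=\frac{\ln(p_W/p_*)+(\sigma_*-\sigma_W)\phi_*}{\sigma_W}.$$

So (9)–(11) and Lemma 5.1(b,c) give the further bound $\lesssim2^{j/2}\sqrt{\Gamma_W}/(\sqrt n\,\tau_W)$. The smaller of the two bounds is $\lesssim\lambda2^{j/2}$.

Next, since $\tau_W\le j$ and $Q_j\lesssim\min(\Gamma_W,n)$,

$$\lambda\gtrsim\min\{1,\sqrt{\Gamma_W/n}\}\gtrsim\max\{h_*,\sqrt{Q_j/n}\}.$$

This handles the second and third quantities in (19), and the term $2^{\sqrt{b_*}}/\sqrt n$ in the fourth. Finally, $\sqrt n\,|\tau_W-\tau_*|\lesssim\sqrt{\Gamma_W}$ by Lemma 5.1(c). Hence $\lambda\gtrsim1/(\sqrt n\,\tau_*)$, which handles the rest of $\delta_*$.

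It follows that $Z_W\le z-\delta_*$ on $E\cap E_*$.

**Step 7. Conclusion.** On $E\cap E_*$, the right side of (15) is at least $\alpha+c_0\delta_*/3$ for every live ray. Every safe part satisfies the same lower bound. The rest of the parameter space has posterior probability $O(1/N)=o(\delta_*)$. Hence $\Pi(\kappa\le\kappa_0\mid Y)>\alpha$ on $E\cap E_*$. By (14) and (17),

$$\Pr(E^c\cup E_*^c)\le\alpha-c_0\delta_*/4+o(\delta_*)\le\alpha.\qquad∎$$

### Proof of Theorem 3.3

Lemmas 5.1 and 5.2 apply with $M=\max(M_k,c_n+2)$, with probability tending to one, because $P_nT\to\mu_0\in\Omega$. The likelihood ratio bound $e^{2nc_nM_k}$ shows that levels with $2^k>n/\ln n$ have vanishing posterior probability. On the remaining levels, the constants in the lemmas are at most $\ln n$.

*Upper bound.* The variable

$$\sum_We^{-2^{k+1}}\int_0^{c_n}\!\!\int\prod_i\frac{p(Y_i)}{p_0(Y_i)}\,\pi(\theta)\,d\theta\,d\tau$$

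has expectation at most $c_n$. So it is at most $n$ with probability tending to one. Lemma 5.2(a,b) then gives

$$n\hat\ell_W\le nP_n\ln p_0+2^{k+1}+O(\ln n)\qquad\text{whenever }2^k\le n. \tag{20}$$

By Lemma 5.2(c,d), the posterior concentrates on $\tau\le\hat\tau_W+n^{-1/3}$ and $|\theta-\hat\theta_\tau|\le n^{-1/3}$. On this set $pT=P_nT+o(1)$. Since $\hat\tau_W\ell_W'(\hat\tau_W)\ge0$, Lemmas 5.1(a) and 5.2(a) give

$$\kappa(p)\le\hat\ell_W-\ell_0+o(1)\le P_n\ln(p_0/d_{\theta_0})+o(1).$$

The right side tends to $\kappa_0$ by the law of large numbers.

*Lower bound.* Assume $\kappa_0>0$. We use the variational formula

$$KL(P,D)=\sup_V\{PV-\ln De^V\},$$

where $V$ ranges over bounded measurable functions. Given $\epsilon>0$, this formula and denseness yield $p=p_{\mu_0,\tau,W}$ with $W\in\bigcup_k\mathcal S_k$ and $KL(P_0,p)<\epsilon$.

By Lemma 3.1(b), there are $W_k\in\mathcal V_k$ with $\|W_k-W\|=O(2^{-k})$. Put $p_k=p_{\mu_0,\tau,W_k}$, and write $\ln(p/p_k)=v\cdot T+V$ as in Lemma 5.1(d). Since $C(M_k)\le\ln k$, we have $v\to0$ and $p(e^V)\to1$. The variational formula gives $P_0V\le\epsilon+o(1)$. Hence $KL(P_0,p_k)\le2\epsilon+o(1)$.

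By continuity in $(\theta,\tau)$, every Kullback-Leibler neighbourhood of $P_0$ has positive prior probability. The theorem of Schwartz (1965) then implies that, for each bounded $V$, the posterior of $pV$ concentrates at $P_0V$. Choose $V$ with $P_0V-\ln D_{\theta_0}e^V>\kappa_0-\epsilon$. The posterior then concentrates on $KL(p,D_{\theta_0})>\kappa_0-2\epsilon$. Since $pT\to\mu_0$ under the posterior, identity (3) finishes the proof. ∎

### Proof of Theorem 3.4

Put $R_n=n^{\epsilon+1/(1+2\beta)}$, with $\epsilon$ small enough that the exponent is below one. Choose $k$ with $2^k\asymp n^{1/(1+2\beta)}$. By Lemma 3.1(b), some $W\in\mathcal V_k$ is within $O(2^{-\beta k})$ of $W_0$.

Consider the points of this ray whose parameters are within $1/n$ of those of $p_{\mu_0,\tau_0,W}$. They have prior probability $e^{-o(R_n)}$. By Lemma 5.1, the first two $P_0$-moments of $\ln(p_0/p)$ are $o(R_n/n)$ on this set. Jensen's and Chebyshev's inequalities (Ghosal, Ghosh and van der Vaart 2000, Lemma 8.1) give, with probability tending to one,

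$$\int\Lambda\,d\Pi\ge e^{-R_n},\qquad\Lambda=\prod_i\frac{p(Y_i)}{p_0(Y_i)} .$$

The levels with $2^k>R_n$ have prior probability $O(e^{-3R_n})$. The posterior therefore concentrates on $2^k\le R_n$ and $\Lambda\ge e^{-2R_n}$. The latter condition excludes the null family, since $\kappa_0>0$.

On these levels, (20) gives $\Lambda\le e^{3R_n}$, and hence $\Lambda\le e^{3R_n/2}\sqrt\Lambda$. We also have $E\sqrt\Lambda\le e^{-nh^2(p,p_0)/2}$. So the posterior further concentrates on $nh^2(p,p_0)\le6R_n$.

Take any ray containing a point $p$ with all these properties, and let $\hat p$ maximize the likelihood on it. The log likelihood at $p$ is within $5R_n$ of the maximum. By strong concavity and Lemma 5.1(c), uniformly over such rays and points,

$$\tau-\hat\tau_W\to0,\qquad\hat\tau_W\to\tau_0,\qquad\sigma_{\hat p}\to\sigma_0 .$$

In particular the maximum is interior. Since $n(\ell_0-P_n\ln d_{\theta_0})=O_P(1)$, Lemma 5.2(a) gives

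$$\kappa(\hat p)=\hat\ell_W-\ell_0=\hat\kappa_n+O_P(R_n/n), \tag{21}$$

again uniformly.

The posterior is thus asymptotically carried by the parts $|\tau-\hat\tau_W|\le\tau_0/2$ of these rays. On each part $|(\ln g_k)'|\le n^{o(1)}$, and the constants in Lemmas 5.1 and 5.2 are at most $\ln n$. Laplace's method and the delta method show that the conditional posterior of

$$\sqrt n\,\{\kappa-\kappa(\hat p)\}/\sigma_0$$

tends to $N(0,1)$, uniformly over these parts. Together with (21) and the central limit theorem for $\hat\kappa_n$, this proves (a). If $\beta>1/2$, choose $\epsilon$ so that $R_n=o(\sqrt n)$, and (b) follows. ∎
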